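\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nup}{\overline{\mathcal N}}
\newcommand{\Nlo}{\underline{\mathcal N}}
\newcommand{\block}[1]{\medskip\noindent{\bf #1}}

\title{Optimal expansions of layered media Green's functions on separated balls: convergence rate and number of terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best convergence rate of any separated expansion of a Sommerfeld component of the layered media Helmholtz Green's function, when the targets and the image sources fill two disjoint balls. The spectral density is assumed to be analytic in a sector and to have a nonzero algebraic leading term there. This holds for finite stacks of homogeneous lossless layers. For fixed wave numbers and in every dimension, the optimal ratio $q<1$ solves $q+1/q=(\rho^2-r^2-r'^2)/(rr')$, where $r,r'$ are the radii and $\rho$ is the distance between the centers. It is smaller than the product of the known ratios of the multipole and local expansions, and it is attained by compressing the multipole-to-local matrix. The minimal number of terms is thus asymptotically the same as for the free-space Laplace kernel. In two dimensions we also prove a two-sided remainder estimate which is explicit in the frequency and holds once the accuracy exceeds a stated threshold.
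\end{abstract}

\section{Introduction}
The cost of a fast multipole method (FMM) \cite{GR} is governed by the number of terms needed to separate the source and target variables in the Green's function. In layered media this function is known only through Sommerfeld integrals. For instance, if two half-planes with wave numbers $k_0$ and $k_1$ meet at $y=0$, a source at $(x_0,y_0)$ in the upper one produces the reflected field
\[
\int_{-\infty}^{\infty}e^{i\lambda(x-x_0)}e^{-\gamma_0(y+y_0)}\,\frac{\gamma_0-\gamma_1}{\gamma_0+\gamma_1}\,\frac{d\lambda}{4\pi\gamma_0},\qquad \gamma_j=\sqrt{\lambda^2-k_j^2}.
\]
Cho and Huang \cite[Theorem 1]{CH} argued by asymptotic analysis that the multipole and local expansions of such integrals converge geometrically. The ratio is the distance from the particle to its box center divided by a modified distance, measured here to the image $(x_0,-y_0)$. They also concluded that at low frequency about as many terms are needed as in free space. Zhang, Wang and Cai proved error bounds with this ratio for the 2-D Helmholtz equation \cite{ZWC} and the 3-D Laplace equation \cite{ZWC3}, and explicit estimates for the impedance half-plane were recently given in \cite{XWLW}. If the targets and the image sources fill balls of radii $r$ and $r'$ whose centers are a distance $\rho>r+r'$ apart, the local and multipole ratios are
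\begin{equation}\label{eq:tau}
\tau=\frac{r}{\rho-r'},\qquad \tau'=\frac{r'}{\rho-r}.
\end{equation}

This paper answers two questions left open by these results: (a) what is the fastest rate that an expansion with the same number of terms can have, and (b) how does the necessary number of terms compare with that in free space? Define $q\in(0,1)$ and $\mu$ by
\begin{equation}\label{eq:q}
q+\frac1q=\frac{\rho^2-r^2-r'^2}{rr'},\qquad \mu=\log\frac1q .
\end{equation}
We consider one Sommerfeld component in $\R^n$, $n\ge2$, whose density is analytic in a sector and behaves like a power there (Assumption~\ref{ass}). For any fixed wave numbers, we prove in Theorem~\ref{thm:all} that the least number of terms giving accuracy $\eps$ on the two balls is
\[
N(\eps)=\frac{2+o(1)}{(n-1)!}\Big(\frac{\log(1/\eps)}{\mu}\Big)^{n-1},\qquad\eps\to0 .
\]
Equivalently, the optimal ratio per order is $q$. Since $q<\tau\tau'$, for equal balls this reduces the number of terms by a factor larger than $2^{n-1}$, and no choice of basis can do better. The formula contains neither the wave numbers nor the layers. In two dimensions, Theorem~\ref{thm:2d} bounds their influence by $O(\log L+(KL)^{2/3})$ terms for $L\gtrsim K^2$. Here $L$ is the logarithm of the inverse scaled tolerance, and $K$ is $\rho$ in units of the shortest length scale of the medium.

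The number $q$ is classical for static free-space kernels. It appears in the bispherical expansion of the Coulomb kernel \cite{MF} and in the Zolotarev problem for two discs \cite{St}, which gives rank bounds for Cauchy matrices \cite{BT} and for kernels that are holomorphic outside one of the discs \cite{We}. The layered media kernel is not of this type: it has no M\"obius covariance, it solves different equations in its two variables, and its continuation is in general singular along a half-line of images. The rank bounds of \cite{EZ} for Helmholtz kernels concern the other limit, high frequency at fixed accuracy. Our proofs use contour rotation, as in \cite{CH,ZWC}, and Vekua's operators \cite{MHP}. The new step is to show that, in M\"obius-mapped bases, the translation matrix is the identity up to a matrix of norm at most $1/2$ and a part of negligible rank.

Section~\ref{sec:algo} fixes the setting and describes the compressed translation. Section~\ref{sec:ex} verifies the assumption for standard media. The proofs are in Section~\ref{sec:an}. Section~\ref{sec:num} evaluates the rates for typical FMM boxes, and Section~\ref{sec:con} lists the remaining questions.

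\section{Compressing the Layered Media Expansions}\label{sec:algo}
\subsection{Building Blocks}
\block{Layered Media Green's Functions.}
Write $\bx=(x,y)\in\R^{n-1}\times\R$ for the target and $\bx'=(x',y')$ for the image source. We absorb vertical shifts and reflections into the coordinates, so the modified distance of \cite{CH} is $|\bx-\bx'|$. With wave numbers $k,k'>0$ and $\gamma=\sqrt{\lambda^2-k^2}$, $\gamma'=\sqrt{\lambda^2-k'^2}$, a Sommerfeld component is
\begin{equation}\label{eq:g}
g(\bx,\bx')=\frac{1}{2(2\pi)^{n-1}}\int_{\mathcal C}\int_{\Sp^{n-2}}e^{i\lambda\omega\cdot(x-x')-\gamma y+\gamma'y'}\,d\omega\,\frac{\sigma(\lambda)}{\gamma}\lambda^{n-2}d\lambda,\qquad y>y' .
\end{equation}
The path $\mathcal C$ runs from $0$ to $+\infty$ and avoids the poles of the density $\sigma$. For $n=2$ the inner integral is the sum over $\omega=\pm1$.

\block{Source and Target Balls.}
Let $B$ and $B'$ be closed balls with centers $\bc=(x_c,y_c)$, $\bc'=(x_c',y_c')$ and radii $r,r'>0$. Throughout,
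\[
\rho=|\bc-\bc'|>r+r',\qquad y_c'\le0\le y_c,\qquad y_c'<y_c .
\]
Thus $\be=(\bc-\bc')/\rho$ makes an angle $\theta\in[0,\pi/2)$ with the vertical.

\begin{assumption}\label{ass}
There are an integer $m\ge0$ and numbers $\sigma_\infty\ne0$, $\beta\in(\theta,\pi/2)$ and $\Lambda\ge2\max(k,k')$ with the following properties.

(i) $\mathcal C$ consists of a path $\mathcal C_0$ from $0$ to $\Lambda$ in $|\lambda|\le\Lambda$, followed by $[\Lambda,\infty)$, and
\[
W:=8+\frac{\Lambda^m}{|\sigma_\infty|}\int_{\mathcal C_0}\Big|\frac{\sigma}{\gamma}\Big|\,|d\lambda|<\infty .
\]

(ii) $\sigma$ is holomorphic near $\Sigma=\{|\lambda|\ge\Lambda,\ |\arg\lambda|\le\beta\}$, and $|\lambda^m\sigma(\lambda)/\sigma_\infty-1|\le\Lambda/|\lambda|$ on $\Sigma$.
\end{assumption}

On $\Sigma$ we have $\gamma=\lambda(1-k^2/\lambda^2)^{1/2}$, so $|\gamma-\lambda|\le k^2/|\lambda|$, and likewise for $\gamma'$. The branches on $\mathcal C_0$ play no role. We show in Section~\ref{sec:an} that $g$ continues analytically to $(\bx-\bx')\cdot\be>0$. This defines $g$ on all of $B\times B'$ even if the balls cross the interface, as balls circumscribed about FMM boxes may do.

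\block{Number of Terms.}
We allow arbitrary basis functions and measure errors in the maximum norm.
\begin{definition}
For $f\in C(B\times B')$ let
\[
e_N(f)=\inf\Big\|f-\sum_{j=1}^N f_j\otimes f_j'\Big\|_{\infty},\qquad N_f(\eps)=\min\{N\ge0:e_N(f)\le\eps\},
\]
where the infimum is over $f_j\in C(B)$ and $f_j'\in C(B')$. We write $N(\eps)=N_g(\eps)$.
\end{definition}
A multipole expansion of order $P$ has $N_P$ terms, where $N_P\sim2P^{n-1}/(n-1)!$ is the dimension of the harmonic polynomials of degree less than $P$.

\subsection{Compressed Multipole-to-Local (M2L) Translation}\label{sec:m2l}
Let $U_i$ be the regular cylindrical or spherical waves about $\bc$ with wave number $k$, normalized in $L^2(B)$. For $n=2$ they are multiples of $J_p(k\varrho)e^{ip\varphi}$ in polar coordinates. Define $U_i'$ on $B'$ in the same way. Both families are orthonormal. Given $P$, the compression has three steps.

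\smallskip
\noindent{\bf Step 1.} Set $Q=\lceil P\log q/\log\max(\tau,\tau')\rceil$.

\noindent{\bf Step 2.} Form the matrix of coefficients of $g$ with respect to $U_i\otimes U'_{i'}$, for degrees less than $Q$. This is the usual M2L matrix with rescaled rows and columns.

\noindent{\bf Step 3.} Truncate its singular value decomposition to rank $N_P$, and call the resulting kernel $g^{(P)}$.
\smallskip

Compression of this kind is common in practice \cite{FD}. Corollary~\ref{cor} gives its exact rate. The other FMM operators are unchanged and act at order $Q$. Applying the compressed matrix takes $2N_PN_Q$ multiplications in place of $N_Q^2$, with factors that depend on the pair of boxes.

\section{Examples of Layered Media Green's Functions}\label{sec:ex}
Since $\Lambda$ may be enlarged, Assumption~\ref{ass}(ii) only requires $\sigma=\sigma_\infty\lambda^{-m}(1+O(1/\lambda))$ in a sector. In the examples this holds for every $\beta<\pi/2$. Part (i) holds because the path can be chosen so that $\sigma/\gamma$ is bounded on $\mathcal C_0$.

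\block{Example 1: Free Space and Half-spaces.}
Free space has $\sigma=1$, and the Dirichlet half-space has $\sigma=-1$. The impedance half-space has $\sigma=(\gamma+ik\alpha)/(\gamma-ik\alpha)$ with $\alpha>0$. In each case $m=0$.

\block{Example 2: Two Layers.}
Suppose $u$ and $a_j\partial_yu$ are continuous across the interface between layers $j$ and $j+1$, where $a_j,k_j>0$ and $(a_j,k_j)\ne(a_{j+1},k_{j+1})$. The reflection coefficient
\[
R_j=\frac{a_j\gamma_j-a_{j+1}\gamma_{j+1}}{a_j\gamma_j+a_{j+1}\gamma_{j+1}}
\]
has $m=0$ if $a_j\ne a_{j+1}$. Otherwise it has $m=2$ and $\sigma_\infty=(k_{j+1}^2-k_j^2)/4$. The transmitted field has $m=0$. These densities are homogeneous of degree zero in $(\lambda,k_j,k_{j+1})$. Hence $\Lambda$ can be taken proportional to the frequency, and $W$ independent of it.

\block{Example 3: Finitely Many Layers.}
Take interfaces $y_0>\dots>y_{l-1}$ as in Example 2, and put $y_l=y_{l-1}$. The Fourier transformed Green's function is the product of the upward and downward radiating solutions divided by their Wronskian \cite{Ch}. In layer $j$ the downward one is $A_j(e^{\gamma_j(y-y_j)}+\tilde R_je^{-\gamma_j(y-y_j)})$, where $A_l=1$, $\tilde R_l=0$ and
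\[
X_j=\tilde R_{j+1}e^{-2\gamma_{j+1}(y_j-y_{j+1})},\quad \tilde R_j=\frac{R_j+X_j}{1+R_jX_j},\quad A_j=A_{j+1}e^{\gamma_{j+1}(y_j-y_{j+1})}\frac{1+X_j}{1+\tilde R_j}.
\]
The functions of the form $c\lambda^{-m}e^{-\lambda d}(1+O(1/\lambda))$ in the sector, with $c\ne0$ and $d\in\R$, form a multiplicative group. The limit of $R_j$ lies in $(-1,1)$. By induction, $X_j$ is exponentially small, $\tilde R_j$ has the same leading term as $R_j$, and $A_j$ lies in the group with $m=0$. The upward solution is treated alike. The Wronskian is a constant times $\gamma_0A_0$, which is nonzero at $\lambda=0$ by conservation of flux. Multiplying out gives at most four components, each with a density in the group and $m\in\{0,2,4\}$. A vertical shift of the image removes the factor $e^{-\lambda d}$, so each component satisfies Assumption~\ref{ass}. Guided modes are allowed.

\section{Analysis of the Optimal Expansions}\label{sec:an}
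We first reduce the problem to harmonic kernels and prove a lemma on matrices close to the identity. We then treat $n=2$ and $n\ge3$ by different methods.

\subsection{Reduction to Harmonic Kernels}
\block{The Separating Plane.}
Put $h=(\rho^2+r^2-r'^2)/(2\rho)$ and $h'=\rho-h$. Then $h>r$, $h'>r'$ and $h^2-r^2=h'^2-r'^2=:a^2$ with $a>0$. Let $\Pi$ be the hyperplane through $\bo=\bc-h\be$ normal to $\be$. It bounds open half-spaces $H\supset B$ and $H'\supset B'$. With
\[
q_1=\frac{r}{h+a}=\frac{h-a}{r},\qquad q_2=\frac{r'}{h'+a}=\frac{h'-a}{r'},
\]
we have
\begin{equation}\label{eq:apo}
B=\{\bx:\ |\bx-\bo-a\be|\le q_1|\bx-\bo+a\be|\},
\end{equation}
and the same holds for $B'$ with $q_2$ and $-\be$. The identity $\rho^2-r^2-r'^2=2hh'+2a^2$ shows that $q=q_1q_2$. Since $a>h'-r'$ and $a>h-r$, we get $q_1<\tau$ and $q_2<\tau'$. Hence
\begin{equation}\label{eq:gain}
q<\tau\tau' .
\end{equation}

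\block{Vekua Operators.}
On a convex domain containing $\bc$, put $\zeta=k^2|\bx-\bc|^2/4$ and
\begin{gather}
V^{\pm1}u(\bx)=u(\bx)+\int_0^1v_\pm(\zeta,t)\,u(\bc+t(\bx-\bc))\,t^{n/2-1}dt,\label{eq:vek}\\
v_+=\sum_{j\ge0}\frac{(-\zeta)^{j+1}(1-t)^j}{j!\,(j+1)!},\qquad v_-=\sum_{j\ge0}\frac{\zeta^{j+1}t^j(1-t)^j}{j!\,(j+1)!}.\nonumber
\end{gather}
In every dimension $n\ge2$ these operators are mutually inverse on continuous functions. The operator $V$ maps harmonic functions to solutions of $(\Delta+k^2)u=0$, and $V^{-1}$ maps such solutions to harmonic functions \cite{MHP}. Termwise integration bounds both norms on $C(B)$ by $I_0(kr)\le e^{kr}$. Define $V'$ from $\bc'$ and $k'$, and let
\[
\tilde g=(V^{-1}\otimes V'^{-1})\,g .
\]
An operator acting in one variable does not increase the number of terms. Therefore
\begin{equation}\label{eq:equiv}
e^{-\Lambda\rho}e_N(\tilde g)\le e_N(g)\le e^{\Lambda\rho}e_N(\tilde g).
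\end{equation}
We shall also use the amplitude
\begin{equation}\label{eq:b}
b(\lambda;y,y')=\frac{\lambda^m\sigma(\lambda)}{\sigma_\infty}\,\frac{\lambda}{\gamma}\,e^{(\lambda-\gamma)y-(\lambda-\gamma')y'},
\end{equation}
which is $1+O(1/\lambda)$ on $\Sigma$, uniformly for bounded complex $y,y'$.

\block{Matrices Close to the Identity.}
The next lemma explains why the two ratios $q_1$ and $q_2$ multiply. Norms of vectors and matrices are those of $\ell^2$.

\begin{lemma}\label{lem:schur}
Let $\phi=(\phi_i)$ and $\psi=(\psi_i)$ be finite or absolutely summable sequences in $C(B)$ and $C(B')$. Let $G=\phi(\bx)^T(I+T)\psi(\bx')$ with $\|T\|\le1/2$.

(a) $e_N(G)\le2\,\sup_B\|(\phi_i)_{i>N}\|\ \sup_{B'}\|(\psi_i)_{i>N}\|$.

(b) Let $\mathcal A:C(B)\to\mathbb C^N$ be bounded and linear, and suppose it maps $\phi_i$ to the $i$th unit vector for $i\le N$ and to $0$ for $i>N$. Let $\mathcal A'$ do the same for $\psi$. Then $e_{N-1}(G)\ge(2\|\mathcal A\|\|\mathcal A'\|)^{-1}$.
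\end{lemma}
\begin{proof}
Split $M=I+T$ into blocks after the index $N$. Then $\|M_{11}^{-1}\|\le2$. The matrix
\[
M-\begin{pmatrix}M_{11}\\M_{21}\end{pmatrix}M_{11}^{-1}\begin{pmatrix}M_{11}&M_{12}\end{pmatrix}
\]
has the single nonzero block $M_{22}-M_{21}M_{11}^{-1}M_{12}$, of norm at most $2$. This proves (a). If $G_1$ has fewer than $N$ terms, then $(\mathcal A\otimes\mathcal A')(G-G_1)$ is $M_{11}$ minus a singular matrix. Its norm is at least $1/2$ and at most $\|\mathcal A\|\|\mathcal A'\|\|G-G_1\|_\infty$. This proves (b).
\end{proof}

\subsection{Number of Terms in Two Dimensions}
In this subsection $n=2$, and $C$ denotes constants depending only on $m$, $r/\rho$ and $r'/\rho$. Put
\begin{equation}\label{eq:KL}
K=\Lambda\rho,\qquad L=\log\frac{|\sigma_\infty|\rho^m}{\eps},\qquad\kappa=m+1 .
\end{equation}
The numbers $K,L,W$ do not change when we rescale lengths or multiply $g$ and $\eps$ by a constant. So we may take $2a=1$ and $\sigma_\infty=1$. Then $1\le\rho\le C$ and $\Lambda\le K$. By symmetry we may also take $x_c-x_c'=\rho\sin\theta$.

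\block{Rotated Contours.}
For $S\ge\Lambda$ and $\omega=\pm1$, let $\mathcal C_\omega$ consist of $\mathcal C_0$, the segment $[\Lambda,S]$, the circular arc from $S$ to $Se^{i\omega\theta}$, and the ray $\lambda=se^{i\omega\theta}$, $s\ge S$. The real part of $i\omega\lambda(x-x')-\lambda(y-y')$ is real-linear in $\lambda$, and on the ray it equals $-s(\bx-\bx')\cdot\be$. If $y>y'$ and $(\bx-\bx')\cdot\be>0$, Cauchy's theorem therefore lets us replace $\mathcal C$ by $\mathcal C_\omega$ in \eqref{eq:g}. The new integral is independent of $S$ and continues $g$ to $(\bx-\bx')\cdot\be>0$.

Identify $\R^2$ with $\mathbb C$, and write $\bx=\bc+ie^{-i\theta}z$ and $\bx'=\bc'-ie^{-i\theta}z'$. For $\nu=\pm1$ let
\[
u_\nu=\tfrac12(\gamma+\nu\omega\lambda)e^{-i\nu\theta},\qquad u_\nu'=\tfrac12(\gamma'+\nu\omega\lambda)e^{-i\nu\theta}.
\]
The exponential in \eqref{eq:g} equals
\[
e^{-u_+z-u_-\bar z}\;e^{-u_+'z'-u_-'\bar z'}\;e^{i\omega\lambda\rho\sin\theta-\gamma y_c+\gamma'y_c'}.
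\]
By \eqref{eq:vek}, $Vz^p=z^p\sum_j\frac{p!}{j!(p+j)!}(-k^2|z|^2/4)^j$, and similarly for $\bar z^p$. Since $u_+u_-=-k^2/4$, comparing power series gives
\begin{equation}\label{eq:pw}
V^{-1}e^{-u_+z-u_-\bar z}=e^{-u_+z}+e^{-u_-\bar z}-1 .
\end{equation}

\block{Laguerre Expansion.}
Let $\xi=(h+z-\frac12)/(h+z+\frac12)$, so that $z=\frac12-h+\xi/(1-\xi)$. By \eqref{eq:apo}, $B$ becomes $|\xi|\le q_1$ and $H$ becomes $|\xi|<1$. Define $\eta$ from $h'$ and $z'$ in the same way. The generating function of the Laguerre polynomials \cite[Ch.~V]{Sz} gives
\begin{equation}\label{eq:gen}
e^{-uz}=e^{(h-1/2)u}(1-\xi)^{-m}\sum_{j\ge0}L_j^{(-\kappa)}(u)\,\xi^j .
\end{equation}
For $j\ge\kappa$ put $c_j=(j!/(j-\kappa)!)^{1/2}$ and
\[
\ell_j=c_jL_j^{(-\kappa)},\qquad \phi_{j,+}=c_j^{-1}(1-\xi)^{-m}\xi^j,\qquad\phi_{j,-}=\overline{\phi_{j,+}} .
\]
Define $\psi_{j,\pm}$ likewise from $\eta$. We use the classical identities
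\[
\frac{d}{ds}L_j^{(\alpha)}=-L_{j-1}^{(\alpha+1)},\qquad L_j^{(-i)}(s)=(-s)^i\frac{(j-i)!}{j!}L_{j-i}^{(i)}(s)\quad(0\le i\le j).
\]
Together with Laguerre orthogonality they show that the $l$th derivatives satisfy
\begin{equation}\label{eq:orth}
\int_0^\infty\ell_i^{(l)}\ell_j^{(l)}s^l\,d\varpi=\delta_{ij}\,j(j-1)\cdots(j-l+1),\qquad d\varpi=s^{-\kappa}e^{-s}ds,
\end{equation}
for $i,j\ge\kappa$ and $l\ge0$. In particular the $\ell_j$ are orthonormal. Moreover, for complex $u$,
\begin{equation}\label{eq:grow}
|L_j^{(-\kappa)}(u)|=\Big|\sum_{i=0}^{j-\kappa}\binom{j-\kappa}{i}\frac{(-u)^{i+\kappa}}{(i+\kappa)!}\Big|\le|u|^\kappa e^{2\sqrt{j|u|}}.
\end{equation}

Insert \eqref{eq:pw} and its analogue for the source into the rotated integral, and multiply out. Each resulting integral converges locally uniformly for $|\xi|,|\eta|<1$, and is holomorphic or antiholomorphic in each variable. Its Taylor coefficients can thus be computed under the integral sign, and \eqref{eq:gen} gives
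\begin{equation}\label{eq:series}
4\pi\tilde g=\sum_{j,j'\ge\kappa}\ \sum_{\nu,\nu'}M_{j\nu,j'\nu'}\,\phi_{j,\nu}\,\psi_{j',\nu'}+(\text{at most $4\kappa+2$ further separated terms}),
\end{equation}
where
\begin{gather*}
M_{j\nu,j'\nu'}=\sum_{\omega}\int_{\mathcal C_\omega}\ell_j(u_\nu)\,\ell_{j'}(u'_{\nu'})\,\Omega\,\frac{\sigma}{\gamma}\,d\lambda,\\
\Omega=\exp\big((h-\tfrac12)u_\nu+(h'-\tfrac12)u'_{\nu'}+i\omega\lambda\rho\sin\theta-\gamma y_c+\gamma'y_c'\big).
\end{gather*}

\begin{lemma}\label{lem:mat}
Let $Q>\max(\kappa,\Lambda^2)$ be an integer and let $E(Q)=\log(WQ)+(\Lambda Q)^{2/3}$. Let $M_Q$ be the section $\kappa\le j,j'<Q$ of $M$, and let $D$ be diagonal with entries $e^{-i\nu m\theta}$. Then
\[
\|M_Q\|\le e^{CE(Q)},\qquad M_Q=D+T+R,\qquad \|T\|\le\tfrac12,\qquad\operatorname{rank}R\le CE(Q).
\]
\end{lemma}
\begin{proof}
Take $S=A(\Lambda+(\Lambda^4Q)^{1/3})$, where $A\ge2$ is fixed at the end. Until then the constants do not depend on $A$. We have
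\begin{equation}\label{eq:S}
\frac{\Lambda}{S}\le\frac1A,\qquad\frac{\Lambda^2}{S}\le\frac1A,\qquad\frac{\Lambda^2Q^{1/2}}{S^{3/2}}\le\frac1A,\qquad S\le2AQ .
\end{equation}
To a vector $\alpha=(\alpha_{j\nu})$ attach the polynomials $p_\nu=\sum_j\alpha_{j\nu}\ell_j$. For an integer $j_0\ge0$, let $\mathcal V$ be the space of vectors for which $p_+$ and $p_-$ vanish to order $\kappa+j_0$ at $0$. Its codimension is at most $2j_0$. Fix unit vectors $\alpha,\alpha'\in\mathcal V$, with polynomials $p_\nu$ and $\hat p_\nu$. By \eqref{eq:grow}, $|p_\nu(u)|\le Q^\kappa|u|^\kappa e^{2\sqrt{Q|u|}}$. The Schwarz lemma on $|u|\le4S$ then yields
\begin{equation}\label{eq:delta}
|p_\nu(u)|,\ |\hat p_\nu(u)|\le\delta|u|^\kappa\quad(|u|\le2S),\qquad\delta=2^{-j_0}Q^\kappa e^{4\sqrt{QS}} .
\end{equation}
We estimate $\alpha^TM_Q\alpha'$ on the two parts of each contour.

\emph{The bounded part.} Here $|u_\nu|,|u_\nu'|\le2\max(|\lambda|,\Lambda)\le2S$. Also $|\Omega|\le e^{CS}$, since $|y_c|,|y_c'|\le\rho$. By Assumption~\ref{ass}, the integral of $\max(|\lambda|,\Lambda)^{2\kappa}|\sigma/\gamma|$ over this part is at most $CWS^{\kappa+1}$. So by \eqref{eq:delta} its contribution is at most $C\delta^2We^{CS}$.

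\emph{The ray.} Since $h+h'=\rho$, its contribution is
\[
e^{-i\omega m\theta}\int_S^\infty F_\omega\hat F_\omega\,b(\lambda;y_c,y_c')\,d\varpi,\qquad F_\omega(s)=\sum_\nu p_\nu(u_\nu)e^{(h-1/2)(u_\nu-s)},
\]
where $\hat F_\omega$ is formed from $\hat p_\nu,u_\nu',h'$. On the ray, \eqref{eq:b} and \eqref{eq:S} give
\[
|b-1|\le C/A,\qquad|u_\omega-s|\le\Lambda^2/S,\qquad|u_{-\omega}|\le\Lambda^2/S\le S .
\]
Let $\|\cdot\|_S$ be the norm of $L^2([S,\infty),\varpi)$. By \eqref{eq:orth}, $\|p_\omega^{(l)}\|_S\le(Q/S)^{l/2}$. Taylor's formula and \eqref{eq:S} give
\[
\|p_\omega(u_\omega)-p_\omega\|_S\le\sum_{l\ge1}\frac1{l!}\Big(\frac{\Lambda^2}{S}\Big)^l\Big(\frac QS\Big)^{l/2}\le\frac CA .
\]
The exponential factor in the term $\nu=\omega$ of $F_\omega$ is $1+O(1/A)$. In the term $\nu=-\omega$ it has modulus at most $1$, because $h>1/2$, so that term is bounded by $\delta s^\kappa$. Hence $\|F_\omega-p_\omega\|_S\le C/A+C\delta$, and the same holds for $\hat F_\omega$.

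Now $\alpha^TD\alpha'=\sum_\omega e^{-i\omega m\theta}\int_0^\infty p_\omega\hat p_\omega\,d\varpi$, and the part $s<S$ of this integral is at most $C\delta^2$. Altogether,
\begin{equation}\label{eq:form}
|\alpha^T(M_Q-D)\alpha'|\le C/A+C(\delta+\delta^2)We^{CS}.
\end{equation}
Fix $A$ so that the first term is at most $1/4$. Then $S\le C\sqrt{QS}\le CE(Q)$. Taking $j_0=0$ in \eqref{eq:form} proves the norm bound. A suitable $j_0\le CE(Q)$ makes the second term at most $1/4$. With $\mathcal P$ the orthogonal projection onto $\mathcal V$, set $T=\mathcal P^T(M_Q-D)\mathcal P$. Then $\|T\|\le1/2$, and $R=M_Q-D-T$ has rank at most $4j_0$.
\end{proof}

These estimates lead to our first theorem.

\begin{theorem}\label{thm:2d}
Let $n=2$, let Assumption~\ref{ass} hold, and define $K,L$ by \eqref{eq:KL}. If $L\ge K^2+\log W$, then
\[
\Big|N(\eps)-\frac{2L}{\mu}\Big|\le C\big(\log(WL)+(KL)^{2/3}\big),
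\]
where $C$ depends only on $m$, $r/\rho$ and $r'/\rho$.
\end{theorem}
\begin{proof}
Note that $L\ge2$, $K\le L$ and $K\le(KL)^{2/3}$. Let $Q=\lceil C_1L\rceil$ and $\bar q=\max(q_1,q_2)$. By Lemma~\ref{lem:mat}, the terms of \eqref{eq:series} with $\max(j,j')=i\ge Q$ sum to at most $Ce^{CE(i+1)}\bar q^{\,i}$. The hypothesis on $L$ gives
\[
\frac{E(i)}i\le\frac1{C_1}+\frac{\log i}{i}+C_1^{-1/3}\qquad(i\ge Q).
\]
So for any prescribed $C_2$ we can choose $C_1$ such that all these terms sum to at most $e^{-C_2L}$. Lemma~\ref{lem:mat} now gives
\[
4\pi\tilde g=G+G_0+G_1,\qquad G=\phi^T(D+T)\psi,\qquad\|G_1\|_\infty\le e^{-C_2L},
\]
where $G_0$ has $N_0\le C(\log(WL)+(KL)^{2/3})$ terms.

Order the indices by $j$ and absorb the unimodular entries of $D$ into $\phi$. For $\kappa<P\le Q$, Lemma~\ref{lem:schur} gives
\begin{equation}\label{eq:two}
e_{2(P-\kappa)}(G)\le Cq^P,\qquad e_{2(P-\kappa)-1}(G)\ge C^{-1}P^{-\kappa}q^P,
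\end{equation}
with $C$ independent of $C_1$. For the second bound, $\mathcal A$ takes the part of a function with positive frequencies on $|\xi|=q_1$, multiplies it by $(1-\xi)^m$, and returns $c_j$ times its $j$th Taylor coefficient for $\kappa\le j<P$. It does the same in $\bar\xi$ for the negative frequencies, and divides by the entries of $D$. Parseval's identity gives $\|\mathcal A\|\le CP^{\kappa/2}q_1^{-P}$, and $\mathcal A'$ is analogous.

Recall that $\eps=\rho^me^{-L}$ with $1\le\rho\le C$. Choose a large constant $C_3$, then $C_2$, then $C_1$, so that in particular the values of $P$ below do not exceed $Q$. For $P=\lceil(L+K+C_3)/\mu\rceil$, \eqref{eq:equiv} and \eqref{eq:two} give $e_{2P+N_0}(g)\le\eps$. For $P=\lfloor(L-K-\kappa\log L-C_3)/\mu\rfloor$ they give $e_N(g)>\eps$ whenever $0\le N\le2(P-\kappa)-1-N_0$. Hence $N(\eps)\ge2(P-\kappa)-N_0$, which is also true if there is no such $N$. These are the two required bounds.
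\end{proof}

\noindent{\bf Remark:} Up to two separated terms, $-\log|\bx-\bx'|$ equals $\operatorname{Re}\sum_{j\ge1}(\xi\eta)^j/j$. By Lemma~\ref{lem:schur}, the free-space Laplace kernel needs $2L/\mu+O(\log L)$ terms for accuracy $e^{-L}$. Theorem~\ref{thm:2d} therefore bounds the difference between the layered and the free-space counts. The term $(KL)^{2/3}$ tends to zero as the boxes shrink, and in Example 2 also as the frequency tends to zero.

\subsection{Number of Terms in Higher Dimensions}
Now let $n\ge3$ and $\sigma_\infty=1$. Constants may depend on all the fixed data. Put $d=|\bx-\bx'|$ and $\Gamma=d^{2-n}/((n-2)|\Sp^{n-1}|)$. Let $\Nup(f)$ and $\Nlo(f)$ be the upper and lower limits of $N_f(\eps)/\log^{n-1}(1/\eps)$ as $\eps\to0$. Since $N_{f+f_1}(2\eps)\le N_f(\eps)+N_{f_1}(\eps)$, adding $f_1$ to $f$ changes each limit by at most $\Nup(f_1)$.

\block{Singularity on the Separating Plane.}
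We first compare $\tilde g$ with the Laplace kernel near $\Pi$.

\begin{lemma}\label{lem:sing}
The kernel $g$ continues analytically to a neighborhood of $\{(\bx-\bx')\cdot\be\ge0,\ \bx\ne\bx'\}$, and $\tilde g$ is harmonic in each variable on $H\times H'$. If $m=0$, then $f=\tilde g-\Gamma$ is smooth on $\overline H\times\overline{H'}$ off the diagonal, and on bounded subsets
\begin{equation}\label{eq:weak}
|f|\le Cd^{5/2-n},\qquad|\nabla_{\bx}f|\le Cd^{3/2-n}.
\end{equation}
\end{lemma}
\begin{proof}
Write $|x-x'|=d\sin\vartheta$ and $y-y'=d\cos\vartheta$. Up to an entire function, $g$ equals
\begin{equation}\label{eq:tail}
\int_\Lambda^\infty Z(\lambda|x-x'|)\,e^{-\lambda(y-y')}\,b(\lambda;y,y')\,\lambda^{n-3-m}d\lambda,
\end{equation}
where $Z(t)$ is a constant multiple of $t^{-(n-3)/2}J_{(n-3)/2}(t)$. Split the Bessel function into its two Hankel functions. This gives $Z=Z_++Z_-$, and the standard estimates for small and large argument imply
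\[
|Z_\pm(t)|\le C(1+|t|^{11/4-n})e^{\mp\operatorname{Im}t},\qquad\operatorname{Re}t>0 .
\]
For $0<\vartheta<\pi/2$, move the path for $Z_\pm$ to an arc of $|\lambda|=\Lambda$ followed by the ray $\arg\lambda=\pm\beta$. On the rays the exponential factors have modulus $e^{-|\lambda|d\cos(\vartheta-\beta)}$. This continues $g$ analytically to $\vartheta<\pi/2+\beta$, and both Helmholtz equations persist. Since $(\bx-\bx')\cdot\be\ge0$ implies $\vartheta\le\pi/2+\theta$, the first sentence follows.

Let $m=0$. The kernel $\Gamma$ is given by \eqref{eq:g} with $k=k'=0$ and $\sigma=1$. So $g-\Gamma$ is an entire function plus \eqref{eq:tail} with $b$ replaced by $b-1=O(|\lambda|^{-1/2})$. Fix $\beta_1\in(\theta,\beta)$. Use the real path for $\vartheta\le\pi/4$, and the rotated paths for $\pi/4\le\vartheta\le\pi/2+\beta_1$, where $|x-x'|$ is comparable to $d$. On bounded sets we obtain, for some $c>0$,
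\[
|g-\Gamma|\le Cd^{11/4-n}+C\int_0^\infty\big(1+(sd)^{11/4-n}\big)e^{-csd}s^{n-7/2}ds\le Cd^{5/2-n}.
\]
Next, $\Delta_\bx(g-\Gamma)=-k^2g=O(d^{2-n})$. The interior gradient estimate for Poisson's equation, on a ball of radius comparable to $d$, gives $|\nabla_\bx(g-\Gamma)|\le Cd^{3/2-n}$ for $\vartheta\le\pi/2+\theta$.

It remains to bound $\tilde g-g$. Let $\bx_t=\bc+t(\bx-\bc)$ and $\bx'_s=\bc'+s(\bx'-\bc')$. Their distances from $\Pi$ are at least $(1-t)h$ and $(1-s)h'$. Also $d\le|\bx_t-\bx_s'|+C(2-t-s)$. Hence $|\bx_t-\bx'_s|\ge c(d+2-t-s)$. By \eqref{eq:vek}, $\tilde g$ is smooth off the diagonal, and for $l=0,1$,
\[
|\nabla_\bx^l(\tilde g-g)|\le C\int_0^1(d+t)^{2-n-l}dt\le Cd^{5/2-n-l}.\qedhere
\]
\end{proof}

\block{Localization and Kelvin Transform.}
Lemma~\ref{lem:sing} gives no control at infinity, where $\tilde g$ may grow exponentially. The distant part of $\Pi$ can nevertheless be removed at the cost of few terms.

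\begin{lemma}\label{lem:m0}
If $m=0$, then $\Nup(g)=\Nlo(g)=2\mu^{1-n}/(n-1)!$.
\end{lemma}
\begin{proof}
By \eqref{eq:equiv} it suffices to treat $\tilde g=\Gamma+f$. Take $\bo$ as the origin and let $R>2\rho$. Choose $\chi\in C_c^\infty(\Pi)$ equal to $1$ for $|\bp|\le R$. With the Poisson kernels $\mathcal K,\mathcal K'$ of $H,H'$, define
\[
f_1(\bx,\bx')=\int_\Pi\mathcal K(\bx,\bp)\chi(\bp)f(\bp,\bx')\,d\bp,\qquad f_2(\bx,\bx')=\int_\Pi\mathcal K'(\bx',\bp')\chi(\bp')f_1(\bx,\bp')\,d\bp' .
\]
By \eqref{eq:weak}, $f_1$ is continuous on $B\times\overline{H'}$.

For $\bx'\in B'$, the harmonic function $(f-f_1)(\cdot,\bx')$ vanishes on $\Pi\cap\{|\bx|<R\}$. By odd reflection it extends harmonically to $|\bx|<R$, with a bound uniform in $\bx'$. The ball $B$ lies in $|\bx|\le2\rho$. Truncating the expansion in solid harmonics after $N_P$ terms thus leaves an error $O(P^n(2\rho/R)^P)$ on $B\times B'$. The same argument in $\bx'$ applies to $f_1-f_2$. Therefore
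\begin{equation}\label{eq:far}
\Nup(f-f_2)\le\frac{4}{(n-1)!}\Big(\log\frac{R}{2\rho}\Big)^{1-n}.
\end{equation}

To study $\Gamma+f_2$, put
\[
\xi(\bx)=\be-2a\frac{\bx+a\be}{|\bx+a\be|^2},\qquad w(\bx)=\frac{\sqrt{2a}}{|\bx+a\be|}.
\]
Let $\eta$ and $w'$ be the values of $\xi$ and $w$ at the mirror image of $\bx'$ in $\Pi$. Direct calculation gives
\[
|\xi|=\frac{|\bx-a\be|}{|\bx+a\be|},\qquad 1-2\xi\cdot\eta+|\xi|^2|\eta|^2=(ww'd)^2 .
\]
So $H$ and $H'$ become the unit ball, while $B$ and $B'$ become $|\xi|\le q_1$ and $|\eta|\le q_2$. Let $Y_i$ be real solid harmonics, orthonormal on $\Sp^{n-1}$ and ordered by their degrees $l_i$. The classical expansion of the Laplace kernel reads
\[
\Gamma=\phi^T\psi,\qquad\phi_i=\frac{w^{n-2}Y_i(\xi)}{2l_i+n-2},\qquad\psi_i=w'^{\,n-2}Y_i(\eta).
\]

The Poisson integral of $v\in C_c(\Pi)$ is $O(|\bx|^{1-n})$. After multiplication by $w^{2-n}$ it is harmonic in $\xi$, by Kelvin's theorem, and continuous on the closed unit ball. It is therefore the Poisson integral of $w^{2-n}v$ for the ball. Applying this identity of Poisson kernels in both variables gives
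\[
f_2=\phi^TT_0\psi,\qquad(T_0)_{ii'}=(2l_i+n-2)\int_{\Sp^{n-1}}\int_{\Sp^{n-1}}Y_i(\xi)F(\xi,\eta)Y_{i'}(\eta)\,d\xi\,d\eta,
\]
where $F$ is $(ww')^{2-n}\chi(\bp)\chi(\bp')f(\bp,\bp')$ transferred to the sphere. The map $\xi$ is a diffeomorphism near the support of $\chi$, so $F$ satisfies \eqref{eq:weak} with $d=|\xi-\eta|$. The sphere has dimension $n-1$. Hence $F$ and $\nabla_\xi F$ are weakly singular kernels, and $\nabla_\xi F$ is also the weak gradient of $F$. The operator with kernel $F$ is thus compact from $L^2(\Sp^{n-1})$ to $H^1(\Sp^{n-1})$. The weights $2l_i+n-2$ define an equivalent norm on $H^1$, so $T_0$ is compact on $\ell^2$.

Write $T_0$ as a finite rank matrix plus $T$ with $\|T\|\le1/2$, and apply Lemma~\ref{lem:schur} to $G=\phi^T(I+T)\psi$. For $\mathcal A$, multiply by $w^{2-n}$ and take the rescaled spherical harmonic coefficients of degree less than $P$ on $|\xi|=q_1$. Then $\|\mathcal A\|\le CPq_1^{-P}$, and similarly $\|\mathcal A'\|\le Cq_2^{-P}$. We obtain
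\[
e_{N_P}(G)\le CP^{n-2}q^P,\qquad e_{N_P-1}(G)\ge(CP)^{-1}q^P .
\]
So $\Nup(\Gamma+f_2)=\Nlo(\Gamma+f_2)=2\mu^{1-n}/(n-1)!$ for every $R$. Letting $R\to\infty$ in \eqref{eq:far} completes the proof.
\end{proof}

We can now state the result for all dimensions and all $m$.

\begin{theorem}\label{thm:all}
Let $n\ge2$, let $g$, $B$ and $B'$ be fixed as in Section~\ref{sec:algo}, and let Assumption~\ref{ass} hold.

{\bf(1)} The best expansions with $N_P$ terms satisfy
\[
\lim_{P\to\infty}e_{N_P}(g)^{1/P}=q<\frac{r}{\rho-r'}\cdot\frac{r'}{\rho-r}.
\]

{\bf(2)} The minimal number of terms satisfies
\[
\lim_{\eps\to0}\frac{N(\eps)}{\log^{n-1}(1/\eps)}=\frac{2}{(n-1)!\,\mu^{n-1}},
\]
and the free-space Laplace kernel has the same limit.
\end{theorem}
\begin{proof}
Part (1) follows from (2), the monotonicity of $e_N$, and \eqref{eq:gain}. The statement on the Laplace kernel is the case $T=0$ above, or the Remark if $n=2$. For $n=2$, (2) follows from Theorem~\ref{thm:2d}.

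For $n\ge3$ we use induction on $m$, for all admissible radii at once. The case $m=0$ is Lemma~\ref{lem:m0}. If $m\ge1$, then $\partial_yg$ has the density $-\gamma\sigma$, which satisfies Assumption~\ref{ass} with $m-1$ and a larger $\Lambda$. So (2) holds for $\partial_yg$. Take concentric balls $B_0\subset B\subset B_1\subset B_2$ with strictly increasing radii close to $r$. By the mean value property, there is a smooth radial $\varphi$ with arbitrarily small support such that $u*\varphi=u$ for all solutions of $(\Delta+k^2)u=0$.

The operator $u\mapsto u*\partial_y\varphi$ is bounded from $C(B)$ to $C(B_0)$ and maps $g$ to $\partial_yg$. Hence $\Nlo(g)$ on $B\times B'$ is at least $\Nlo(\partial_yg)$ on $B_0\times B'$.

For the converse, let $(\Delta_x+k^2)\Phi=\delta_0$ in $\R^{n-1}$, and let $D_1$ be the horizontal projection of $B_1$. Define a bounded operator $\mathcal R:C(B_2)\to C(B_1)$ by
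\[
\mathcal Rv(x,y)=\int_{y_c}^yv(x,t)\,dt-\int_{D_1}\Phi(x-\hat x)\,(v*\partial_y\varphi)(\hat x,y_c)\,d\hat x .
\]
If $v$ solves the Helmholtz equation, then $\Delta+k^2$ maps each of the two integrals to $\partial_yv(x,y_c)$, so $\mathcal Rv$ is a solution inside $B_1$. Thus $g-\mathcal R\partial_yg$ does not depend on $y$, and solves the Helmholtz equation in $n-1$ variables inside $D_1$, with a bound uniform in $\bx'$. Apply the inverse Vekua operator of $\R^{n-1}$, truncate at degree $P$ and transform back. This uses $O(P^{n-2})$ terms and leaves an exponentially small error on $B\times B'$. So $\Nup(g-\mathcal R\partial_yg)=0$, and $\Nup(g)$ on $B\times B'$ is at most $\Nup(\partial_yg)$ on $B_2\times B'$.

Since $\mu$ is continuous in $r$, letting $B_0$ and $B_2$ tend to $B$ proves (2).
\end{proof}

\subsection{Convergence of the Compressed Translation}
\begin{corollary}\label{cor}
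Under the hypotheses of Theorem~\ref{thm:all}, the kernels of Section~\ref{sec:m2l} satisfy $\|g-g^{(P)}\|_\infty^{1/P}\to q$.
\end{corollary}
\begin{proof}
Each $U_i$ is a solid harmonic times a radial factor which tends to $1$ uniformly as the degree grows. So $\|U_i\|_\infty$ grows at most polynomially in the degree. On the span of the waves of degree less than $Q$, the maximum norm is therefore at most $CQ^C$ times the $L^2$ norm. The orthogonal projection onto this span has norm at most $CQ^C$ on $C(B)$. The same holds on $B'$.

For $\bx'\in B'$, the function $g(\cdot,\bx')$ solves the Helmholtz equation in $|\bx-\bc|<\rho-r'$. Truncating the harmonic expansion of $V^{-1}g$ approximates it from this span with error at most $\tau^{Q+o(Q)}$. The source variable gives $\tau'$ in the same way. So the kernel $g_Q$ of Step 2 satisfies $\|g-g_Q\|_\infty\le q^{P+o(P)}$. The truncated singular value decomposition is a best approximation in $L^2(B\times B')$, whence
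\[
\|g_Q-g^{(P)}\|_\infty\le CQ^C\big(e_{N_P}(g)+\|g-g_Q\|_\infty\big)\le q^{P+o(P)} .
\]
The reverse bound is $\|g-g^{(P)}\|_\infty\ge e_{N_P}(g)$.
\end{proof}

\section{Rates for Typical FMM Boxes}\label{sec:num}
The table evaluates \eqref{eq:tau} and \eqref{eq:q} for balls circumscribed about unit boxes, so that $r=r'=\sqrt n/2$. The last column is the limit, as $\eps\to0$, of the number of terms at the rate $\tau$ divided by the optimal number. The entries come from the formulas and are not measurements.
\begin{center}
\begin{tabular}{ccccc}
\hline
$n$&$\rho$&$\tau$&$q$&$(\log q/\log\tau)^{n-1}$\\
\hline
2&2&0.547&$3-2\sqrt2\approx0.172$&2.92\\
2&3&0.308&$8-3\sqrt7\approx0.063$&2.35\\
3&2&0.764&$1/3$&16.6\\
3&3&0.406&$5-2\sqrt6\approx0.101$&6.46\\
\hline
\end{tabular}
\end{center}
If the far points are confined to the box itself, the classical ratio for $\rho=2$ improves to $\sqrt n/3$. This is $0.471$ for $n=2$ and $0.577$ for $n=3$, still larger than $q$.

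\section{Conclusion and Generalization}\label{sec:con}
For a Sommerfeld component satisfying Assumption~\ref{ass} on two separated balls, we have found the optimal convergence rate of separated expansions. It is faster than the multipole and local rates combined, it does not depend on the medium, and it is reached by compressing the M2L matrix. In two dimensions the effect of the medium and the frequency is confined to an explicit lower order term.

Several questions remain. We have no remainder estimate for $n\ge3$, and we do not know whether the exponent $2/3$ in Theorem~\ref{thm:2d} is sharp. For boxes, circumscribed and inscribed balls give upper and lower bounds but not the exact rate. Dyadic Green's functions for electromagnetic and elastic waves have not been treated here.

\end{document}
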